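# The Exact Communication Cost of Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning methods are compared by plotting accuracy against the number of bits that clients upload. We determine the best possible such curve for high-dimensional linear regression with rotationally invariant designs. The result holds for any fixed number of unequal clients, with either a prescribed number of rounds or unlimited interaction. The lower bound applies to every protocol, so it covers all combinations of adaptive client sampling, compression and local training. A compressed form of expectation propagation attains it, including the constant. The optimal division of bits among clients solves a convex program, which has a closed-form solution at high accuracy. The squared norm of a client's update measures exactly the immediate value of its next bit, but equalizing these norms can be far from optimal.

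## 1 Introduction

We study a server and $n$ clients who wish to solve

$$
\min_{x\in\mathbb R^d}\ \tfrac12|x|^2+\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12|A_ix-y_i|^2,\qquad y_i=A_i\theta+\xi_i. \tag{1}
$$

Client $i$ holds $(A_i,y_i)$. The parameter $\theta$ and the noise vectors $\xi_i$ are independent standard Gaussian vectors. The minimizer $x^\star$ of (1) is the Bayes estimate of $\theta$ from the pooled data. We ask how many bits the clients must upload for the server to reach a given error.

### 1.1 Motivation: How Much Accuracy Can a Bit Buy?

**Client sampling.** Chen, Horváth and Richtárik (2022) let clients upload with probabilities determined by the norms of their updates. Their rule minimizes the variance of one round's aggregate, and in experiments it improves accuracy per uploaded bit. They leave compression and unequal bandwidths for future work. One-round optimality does not say how far the resulting curve is from the best one.

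**Compression and local training.** These methods come with many convergence guarantees. The lower bounds that match them, such as those of Arjevani and Shamir (2015) and He, Huang and Yuan (2023), restrict the form of the algorithm and determine only the order of growth.

**Unrestricted protocols.** The exact curve is known when clients observe $\theta$ directly in Gaussian noise. This is the quadratic Gaussian CEO problem (Oohama, 2005; Prabhakaran, Tse and Ramchandran, 2004). It lacks the feature that makes federated optimization iterative: in regression, what one client can usefully say grows with what the others have already said.

### 1.2 Contributions

- We find the exact trade-off between bits, rounds and error for (1) as $d\to\infty$ (Theorem 4). Below the stated budget, the success probability of every protocol tends to zero. To our knowledge, no exact trade-off over all interactive protocols was known for regression with private designs.
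- We show that a deterministic schedule of clients is optimal and that it solves a convex program (Proposition 6).
- We solve this program at high accuracy, allowing a different price per bit for each client (Theorem 7).

### 1.3 Organization of the Paper

Section 2 gives the model and the protocol. Section 3 states the guarantees. Section 4 discusses earlier work, Section 5 evaluates the formulas, and Section 6 concludes. Proofs are in the appendices.

## 2 Scheduling Clients by the Value of Their Bits

Write $\langle x,y\rangle=x^\top y/d$ and $\|x\|^2=\langle x,x\rangle$. Logarithms are natural. The number of clients is fixed and $d\to\infty$.

**Assumption 1 (Designs).** $A_i=B_iO_i$, where $B_i$ is deterministic and the $O_i$ are independent Haar rotations, independent of $\theta$ and the noise. The Hessian $M_i=A_i^\top A_i$ has operator norm at most $L$. Its spectral distribution converges to a law $\nu_i\ne\delta_0$.

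Conditioning on $B_i$ extends our results to Gaussian designs with client-dependent sample sizes and noise levels. Client drift is also covered. If $y_i=A_i(\theta+h_i\zeta_i)+\xi_i$ with independent standard Gaussian $\zeta_i$, multiplication by $(I+h_i^2B_iB_i^\top)^{-1/2}$ restores the form (1).

**Definition 2 (Protocols).** In an *interactive protocol*, the transcript so far names a client, who appends one bit. The bit is any function of that client's data, the transcript and shared randomness. In a *$K$-round protocol*, the clients send simultaneous prefix-free messages in each of $K$ rounds, knowing all earlier rounds. The output $\hat\theta$ is computed from the transcript and the shared randomness. A protocol has *rate* $R$ if it never uses more than $Rd/\log 2$ bits. The rate of a single client is defined likewise.

As in Chen et al. (2022), broadcasts from the server are free. Local computation is unrestricted.

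### 2.1 The Protocol

For $\lambda>0$ define

$$
\phi_i(\lambda)=\Big(\int\frac{\nu_i(dx)}{x+\lambda}\Big)^{-1},\qquad \Gamma_i(\lambda)=\phi_i(\lambda)-\lambda .
$$

Thus $\Gamma_i(\lambda)$ is the precision that client $i$'s data add to a Gaussian prior of precision $\lambda$. With $m_k=\int(x+\lambda)^{-k}d\nu_i$, Cauchy–Schwarz gives $\phi_i'=m_2/m_1^2\ge1$ and $\phi_i''=2(m_2^2-m_1m_3)/m_1^3\le0$. So $\Gamma_i$ is nondecreasing and concave, with values in $(0,L]$.

A *state* $\gamma\in\mathbb R_+^n$ records the precision each client has delivered. Put

$$
\tau(\gamma)=1+\sum_j\gamma_j,\qquad \lambda_i(\gamma)=\tau(\gamma)-\gamma_i,\qquad s_i(\gamma)=\Gamma_i(\lambda_i(\gamma))-\gamma_i .
$$

We call $s_i$ the *slack* of client $i$. It is the precision that the client could deliver now but has not yet sent.

> **Algorithm 1: Compressed expectation propagation.**
>
> **Input:** states $0=\gamma^0\le\gamma^1\le\dots\le\gamma^K$. Initialize the public vectors $Y_1=\dots=Y_n=0$.
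>
> In round $k$, each client with $\Delta=\gamma_i^k-\gamma_i^{k-1}>0$ sets $\lambda=\lambda_i(\gamma^{k-1})$ and $s=s_i(\gamma^{k-1})$, where we require $\Delta<s$.
>
> 1. The client computes $x_i=\arg\min_x\big\{f_i(x)+\frac\lambda2|x|^2-x^\top\sum_{j\ne i}Y_j\big\}$.
> 2. It conveys $W_i=\frac\Delta s\big(\phi_i(\lambda)x_i-\sum_jY_j\big)+\sqrt{\Delta(1-\Delta/s)}\,Z_i^k$.
> 3. At the end of the round, the server adds $W_i$ to $Y_i$.
>
> **Output:** $\hat\theta=\sum_jY_j/\tau(\gamma^K)$.

The $Z_i^k$ are independent standard Gaussian vectors. They represent compression error, and Appendix A gives a finite code that produces them.

### 2.2 The Cost of a Schedule

Let $c(\Delta,s)=-\frac12\log(1-\Delta/s)$ for $0<\Delta<s$. Set $c(0,s)=0$, and $c=\infty$ in the remaining cases. For a target error $D\in(0,1)$ define

$$
R_K(D)=\frac12\log\frac1D+\inf\sum_{k=1}^K\sum_{i=1}^n c\big(\gamma_i^k-\gamma_i^{k-1},\,s_i(\gamma^{k-1})\big). \tag{2}
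$$

The infimum is over $0=\gamma^0\le\dots\le\gamma^K$ with $\tau(\gamma^K)=1/D$.

A *schedule* is a coordinatewise nondecreasing path $\gamma:[1,1/D]\to\mathbb R_+^n$ with $1+\sum_i\gamma_i(\tau)=\tau$. Its coordinates are 1-Lipschitz. With the convention $0/0=0$, define

$$
C_i(\gamma)=\frac12\int_1^{1/D}\frac{\gamma_i'(\tau)}{s_i(\gamma(\tau))_+}\,d\tau,\qquad
R_\infty(D)=\frac12\log\frac1D+\inf_\gamma\sum_iC_i(\gamma). \tag{3}
$$

**Remark 3 (Update norms).** In state $\gamma$, Algorithm 1 has error $1/\tau$, and the local update satisfies

$$
\|x_i-\hat\theta\|^2\to\frac1\tau-\frac1{\tau+s_i}. \tag{4}
$$

By (3), lowering the error by a small amount $h$ through client $i$ costs rate $h/(2\|x_i-\hat\theta\|^2)$ to first order. The update norm therefore gives the immediate value of a bit exactly. The bit also raises the other clients' slacks, and the optimal schedule accounts for this.

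## 3 Optimality Guarantees

### 3.1 The Exact Trade-off

**Theorem 4 (Bits, rounds and error).** Let Assumption 1 hold, let $D\in(0,1)$, and let $K\in\{1,2,\dots\}\cup\{\infty\}$. For $K=\infty$, read "$K$-round" as "interactive".

**(a)** If $R>R_K(D)$, there are $K$-round protocols of rate $R$ with $\|\hat\theta-\theta\|^2\to D$ in probability.

**(b)** If $R<R_K(D)$, every sequence of $K$-round protocols of rate $R$ satisfies
$$\Pr\big(\|\hat\theta-\theta\|^2\le D\big)\to0 .$$

**(c)** If this probability does not tend to zero for some interactive protocols with client rates $R_1,\dots,R_n$, then some schedule has $C_i(\gamma)\le R_i$ for all $i$. Conversely, every schedule of finite cost yields error tending to $D$ with client rates arbitrarily close to $C_i(\gamma)+\frac12\int\gamma_i'(\tau)\,d\tau/\tau$.

**Remark 5 (Interpretation of Theorem 4).** The term $\frac12\log(1/D)$ is the cost of describing $\theta$ if someone knew it. The rest is the cost of having only noisy, dispersed data. Part (b) allows data-dependent choices of speaker and as many rounds as there are bits. Neither improves on a long deterministic schedule.

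**Proposition 6 (Structure of the optimum).** The functional $\sum_iC_i$ is convex. If all $\nu_i$ are equal, the uniform schedule is optimal and

$$
R_\infty(D)=\frac12\log\frac1D+\frac12\int_1^{1/D}\frac{d\tau}{\big(\phi_1(\tau-\frac{\tau-1}{n})-\tau\big)_+}. \tag{5}
$$

In general, there is a unique state $\gamma^\star$ at which all slacks vanish. Put $\tau_\star=\tau(\gamma^\star)$ and $D_\star=1/\tau_\star$. Then $\|x^\star-\theta\|^2\to D_\star$ in probability, and $R_\infty(D)$ is finite exactly when $D>D_\star$.

### 3.2 Optimal Client Sampling at High Accuracy

Define

$$
\beta_i=1-\frac1{\phi_i'(\lambda_i(\gamma^\star))},\qquad \beta=\sum_i\beta_i .
$$

The number $\beta_i$ measures the spread of client $i$'s spectrum. It vanishes exactly when $\nu_i$ is a point mass.

Give client $i$ a price $p_i>0$ per unit of rate. Let $\mathrm{Cost}_p(\varepsilon)$ be the infimum of $\sum_ip_iR_i$ over interactive protocols that achieve $\|\hat\theta-x^\star\|^2\le\varepsilon$ with probability tending to one.

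**Theorem 7 (Cost of solving (1)).** Under Assumption 1, $\beta<1$ and

$$
\lim_{\varepsilon\to0}\frac{\mathrm{Cost}_p(\varepsilon)}{\log(1/\varepsilon)}
=\frac12\left[\sum_ip_i(1-\beta_i)+\frac{\big(\sum_i\sqrt{p_i\beta_i(1-\beta_i)}\big)^2}{1-\beta}\right]. \tag{6}
$$

**Remark 8 (Interpretation of Theorem 7).** At equal prices, the optimum gives client $i$ a share of the bits proportional to

$$
1-\beta_i+\sqrt{\beta_i(1-\beta_i)}\ \frac{\sum_j\sqrt{\beta_j(1-\beta_j)}}{1-\beta}.
$$

A schedule that instead keeps all update norms equal replaces the squared sum in (6) by $\beta(n-\beta)$. By Cauchy–Schwarz, this is strictly worse unless all $\beta_i$ coincide.

## 4 Related Work

### 4.1 Limits of Distributed Estimation and Optimization

Theorem 4 contains the sum rate of the quadratic Gaussian CEO problem (Oohama, 2005; Prabhakaran, Tse and Ramchandran, 2004). Interaction in that problem was studied by Prabhakaran, Ramchandran and Tse (2004).

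Zhang et al. (2013) and Braverman et al. (2016) bound the order of communication in distributed estimation. Barnes, Han and Özgür (2020) do so through the Fisher information of the transcript. Our converse tracks a pathwise version of that quantity.

Unconditional bit bounds for optimization begin with Tsitsiklis and Luo (1987) and include Korhonen and Alistarh (2021) and Ghadiri et al. (2024). These also concern orders of growth. Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) obtain exact error limits for first-order methods with a fixed number of iterations, without a bit budget.

### 4.2 Message Passing, Coding and Sampling

The ingredients of Algorithm 1 are known. Without compression it is expectation propagation (Minka, 2001) in the form used by orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan, Schniter and Fletcher, 2019). The nested covariances in Appendix A have counterparts in Takeuchi (2022). Zhu, Baron and Beirami (2016) optimize coding rates within a family of message passing algorithms.

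Our code combines rejection sampling (Harsha et al., 2010) with binning (Wyner and Ziv, 1976). Square-root allocations also arise in accelerated coordinate descent (Allen-Zhu et al., 2016). The conditioning in Appendix B.1 is an energy-increment argument in the spirit of Frieze and Kannan (1999) and of pinning (Montanari, 2008).

The main new step is Lemma 11. It shows that the slack formula, derived for one algorithm, constrains every protocol.

## 5 Examples

This section evaluates the formulas analytically. Suppose client $i$ has $\alpha_id$ samples with $N(0,I/d)$ features and noise variance $\sigma_i^2$. After rescaling to unit noise, the Marchenko–Pastur equation gives

$$
\phi_i=\lambda+\frac{\alpha_i\phi_i}{1+\sigma_i^2\phi_i},\qquad
\gamma_i^\star=\frac{\alpha_i\tau_\star}{1+\sigma_i^2\tau_\star},\qquad
\beta_i=\frac{\alpha_i}{(1+\sigma_i^2\tau_\star)^2}.
$$

### 5.1 A Square System Split Evenly

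Let $n\ge2$, $\alpha_i=1/n$ and $\sigma_i=\sigma\to0$. Then $\phi_i(\lambda)\to n\lambda/(n-1)$, and (5) becomes

$$
R_\infty(D)\to\frac12\log\frac1D+\frac{n-1}{2}\Big(\frac1D-1\Big).
$$

By (2), one round cannot reach an error below $(n-1)/(2n-1)$ at any finite rate. For small $\sigma$, the pooled Hessian has condition number $\kappa\sim4/\sigma^2$, and the constant in (6) at unit prices is asymptotic to $(n-1)\sqrt\kappa/8$.

### 5.2 Unequal Clients

Let two clients have $\alpha_i=1/2$ and $\sigma_i=\sigma\to0$, and let the other $n-2$ have $M_i=I$. Then $\beta_1,\beta_2\to1/2$, and the other $\beta_i$ vanish. At high accuracy, equal budgets cost asymptotically $n/2$ times the optimum. Equalizing the update norms costs $n-1$ times the optimum.

## 6 Conclusion and Future Work

We have determined the optimal accuracy per uploaded bit for federated least squares, together with the client schedule that attains it. The result is asymptotic in $d$ and relies on the linear model, the Gaussian prior and rotational invariance. Three questions remain.

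- Our code uses exponentially large codebooks and separate messages from each client. How much is lost with efficient codes and secure aggregation?
- What replaces (3) for logistic regression or sparse priors?
- Theorem 4(c) determines the individual rates up to the division of the term $\frac12\log(1/D)$. Which divisions are possible?

## References

- Allen-Zhu, Qu, Richtárik, Yuan (2016). Even faster accelerated coordinate descent using non-uniform sampling. ICML.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. JMLR.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. COLT.
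- Chen, Horváth, Richtárik (2022). Optimal client sampling for federated learning. TMLR.
- Collins, Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys.
- Frieze, Kannan (1999). Quick approximation to matrices and applications. Combinatorica.
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye (2024). Improving the bit complexity of communication for distributed convex optimization. STOC.
- Harsha, Jain, McAllester, Radhakrishnan (2010). The communication complexity of correlation. IEEE Trans. Inf. Theory.
- He, Huang, Yuan (2023). Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.
- Korhonen, Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. NeurIPS.
- Ma, Ping (2017). Orthogonal AMP. IEEE Access.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge.
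- Minka (2001). Expectation propagation for approximate Bayesian inference. UAI.
- Montanari (2008). Estimating random variables from random sparse observations. Eur. Trans. Telecommun.
- Montanari, Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Oohama (2005). Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder. IEEE Trans. Inf. Theory.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal.
- Prabhakaran, Ramchandran, Tse (2004). On the role of interaction between sensors in the CEO problem. Allerton.
- Prabhakaran, Tse, Ramchandran (2004). Rate region of the quadratic Gaussian CEO problem. ISIT.
- Rangan, Schniter, Fletcher (2019). Vector approximate message passing. IEEE Trans. Inf. Theory.
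- Takeuchi (2022). On the convergence of orthogonal/vector AMP: long-memory message-passing strategy. arXiv:2201.11335.
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. J. Complexity.
- Voiculescu (1991). Limit laws for random matrices and free products. Invent. Math.
- Wyner, Ziv (1976). The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory.
- Zhang, Duchi, Jordan, Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS.
- Zhu, Baron, Beirami (2016). Optimal trade-offs in multi-processor approximate message passing. Preprint.

## Appendix A. Proof of Theorem 4: Achievability

Throughout the appendices, $a\approx b$ means that $a-b\to0$ in probability. A random vector is *tight* if its normalized norm is $O_P(1)$. Put

$$
S_i=A_i^\top\xi_i,\qquad r_{i,\lambda}(x)=\frac{\phi_i(\lambda)}{x+\lambda},\qquad T_i(\lambda,u)=r_{i,\lambda}(M_i)(S_i+u)-u .
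$$

The pairs $(M_i,S_i)$ are rotationally invariant, independent of each other and independent of $\theta$. Given $M_i$, we have $S_i\sim N(0,M_i)$. Since $\int r_{i,\lambda}\,d\nu_i=1$, for all $\lambda,\lambda'>0$ we have

$$
\int x\,r_{i,\lambda}r_{i,\lambda'}\,d\nu_i+\lambda\int(r_{i,\lambda}-1)(r_{i,\lambda'}-1)\,d\nu_i=\Gamma_i(\lambda). \tag{7}
$$

We also use a volume bound. For $Z\sim N(0,vI)$ and fixed $z$, multiplying the volume of a ball by the largest admissible density gives

$$
\Pr\big(\|Z-z\|^2\le b,\ \|Z\|^2\ge(1-\varepsilon)v\big)\le(e^\varepsilon b/v)^{d/2}. \tag{8}
$$

### A.1 The Error of Algorithm 1

After round $k$, write $Y_i=\gamma_i^k\theta+g_i^k$. Let $u_i^k=-\theta+\sum_{j\ne i}g_j^{k-1}$ and $T_i^k=T_i(\lambda_i(\gamma^{k-1}),u_i^k)$. Substitution in the algorithm gives

$$
x_i=\theta+\frac{T_i^k+u_i^k}{\phi_i(\lambda)},\qquad
g_i^k-g_i^{k-1}=\frac\Delta s(T_i^k-g_i^{k-1})+\sqrt{\Delta(1-\Delta/s)}\,Z_i^k. \tag{9}
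$$

Call $h(M_i)$ *centered* if $h$ is continuous and $\int h\,d\nu_i=0$. We use asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006): a nonempty product of centered factors, with adjacent factors from different clients, has normalized trace tending to zero in probability.

Define *words* recursively. The vector $\theta$ is a word of type $0$. For continuous $h$, the vectors $h(M_i)S_i$ and $h(M_i)Z_i^k$ are words of type $i$. A centered $h(M_i)$ applied to a word of another type is a word of type $i$.

Words of different types are asymptotically orthogonal. To see this, condition on the matrices. The inner product concentrates at its mean, which is zero unless both words are built on the same Gaussian vector.

- If that vector is $\theta$, the mean is the normalized trace of a nonempty alternating centered product.
- If it belongs to client $j$, the mean is $d^{-1}\operatorname{tr}(P\,h(M_j))$. Here $P$ is such a product whose first and last factors are not from client $j$. Split $h$ into a constant and a centered part.

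In both cases freeness makes the mean vanish.

By (9), $g_i^k$ and $T_i^k$ are fixed linear combinations of words of type $i$. We claim that for $l\le k$,

$$
\langle g_i^k,g_i^l\rangle\approx\langle T_i^k,g_i^l\rangle\approx\gamma_i^l. \tag{10}
$$

Assume this through round $k-1$. Then $\langle u_i^k,u_i^l\rangle\approx\lambda_i(\gamma^{l-1})$ for $1\le l\le k$. Orthogonality of types and (7) give

$$
\langle T_i^k,T_i^l\rangle\approx\Gamma_i(\lambda_i(\gamma^{l-1})),\qquad \langle T_i^k,Z_i^l\rangle\approx0 .
$$

These limits do not depend on $k$, and $g_i^l$ is a combination of $T_i^1,Z_i^1,\dots,T_i^l,Z_i^l$. Hence $\langle T_i^k,g_i^l\rangle\approx\gamma_i^l$ for $l<k$. So $T_i^k-g_i^{k-1}$ is asymptotically orthogonal to all earlier $g_i^l$, and its squared norm tends to $s$. Now (9) gives (10) for round $k$.

Finally, $\hat\theta-\theta=(-\theta+\sum_jg_j)/\tau$, so $\|\hat\theta-\theta\|^2\approx1/\tau$. This also holds after only some messages of a round have been added. By (9), both $\|x_i-\theta\|^2$ and $\langle x_i-\theta,\hat\theta-\theta\rangle$ tend to $1/\phi_i(\lambda)=1/(\tau+s_i)$ at the start of a round. This proves (4).

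### A.2 Coding the Messages

The server decodes the messages of a round in turn. Let $\hat\theta$ and $\tau$ be its estimate and precision just before it decodes $W=W_i$. Since $W=\Delta\theta+g_i^k-g_i^{k-1}$,

$$
\|W\|^2\approx v:=\Delta+\Delta^2,\qquad \|W-\Delta\hat\theta\|^2\approx b:=\Delta+\Delta^2/\tau .
$$

Given the client's information, $W$ has a Gaussian density $p$ with covariance $v_0I$, where $v_0=\Delta(1-\Delta/s)$. Let $q$ be the density of $N(0,vI)$. Then $d^{-1}\log(p/q)(W)\approx a:=\frac12\log(v/v_0)$.

The client scans a fresh public sequence of samples from $q$. It accepts each with probability $\min\{1,e^{-(a+\varepsilon)d}p/q\}$. The first accepted sample has law within $o_P(1)$ of $p$ in total variation. With probability tending to one, its index is at most $e^{(a+2\varepsilon)d}$ and it lies in

$$
\{w:\ \|w-\Delta\hat\theta\|^2\le e^\varepsilon b,\ \|w\|^2\ge(1-\varepsilon)v\}.
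$$

This set is independent of the public sequence. By (8), the expected number of the first $e^{(a+2\varepsilon)d}$ samples in it is at most $(b/v_0)^{d/2}e^{3\varepsilon d}$. So a public random hash of the index identifies the sample, with probability tending to one, at rate

$$
\frac12\log\frac b{v_0}+4\varepsilon=\frac12\log\frac{\tau+\Delta}{\tau}+c(\Delta,s)+4\varepsilon .
$$

The first terms telescope to $\frac12\log(1/D)$. This proves (a) for finite $K$.

Along a schedule, $(\log s_i)'\ge-\gamma_i'/s_i$ up to the first zero of $s_i$. For a schedule of finite cost it follows that

$$
\log\frac{s_i(0)}{s_i(\gamma(\tau))}\le\int_1^\tau\frac{\gamma_i'}{s_i}\le 2C_i(\gamma). \tag{11}
$$

The slacks are therefore bounded away from zero. Sampling the schedule on finer and finer grids makes each client's rate converge to the value stated in (c). This proves (a) for $K=\infty$ and the second half of (c). ∎

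## Appendix B. Proof of Theorem 4: The Converse

Consider protocols of finite rate $R$ whose success probability stays bounded below along a subsequence. Fix the shared randomness so that they are deterministic. We may assume $\|\hat\theta\|\le3$ and give client $i$ all of $X_i=(O_i,y_i)$. Let $\Pi$ be the transcript, and put

$$
\Lambda=I+\sum_jM_j,\qquad V=-\theta+\sum_jS_j=\Lambda(x^\star-\theta).
$$

Given all data $X$, we have $\theta\sim N(x^\star,\Lambda^{-1})$ and $V\sim N(0,\Lambda)$.

### B.1 An Observer Who Knows the Parameter

An observer knows $\theta$ and reads the transcript. Write $\mathcal F$ for its current information and $g_j=\mathbb E[S_j\mid\mathcal F]$. Let $\eta=(\log d)^{-1/4}$. After each bit from client $j$, the observer checks whether

$$
\mathbb E\big[\,|\langle e,S_j-g_j\rangle|\ \big|\ \mathcal F\big]\le\eta\quad\text{for all }\|e\|=1. \tag{12}
$$

This holds initially for large $d$. While it fails, the observer picks the first violating $e$ in a fixed countable dense set and is told the sign of $\langle e,S_j-g_j\rangle$. A *step* consists of one protocol bit and the signs that follow it.

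Each sign produces a martingale increment of $g_j$ with conditional mean squared norm at least $\eta^2$. Since $\mathbb E\|S_j\|^2\le L$, the string $\rho$ of all signs has expected length at most $nL\sqrt{\log d}$. With probability tending to one its length is at most $\frac14\log_2d$. We call these strings *short*; there are at most $2d^{1/4}$ of them.

A *view* is the observer's information at a stopping time between steps. For fixed $\theta$, the $X_j$ are independent, and each bit or sign restricts only one of them. Hence:

- given a view, the $X_j$ are independent and (12) holds for every $j$;
- a step changes only the speaker's $g_j$;
- every view is determined by $(\theta,\Pi,\rho)$, so $I(O_i;\mathcal F)\le H(\Pi)+H(\rho)=O(d)$.

By (12), if $x$ is tight and conditionally independent of $X_j$ given a view, then

$$
\langle x,S_j\rangle\approx\langle x,g_j\rangle. \tag{13}
$$

Let $\mathcal F\subseteq\mathcal F'$ be views with conditional means $g_j$ and $g_j'$. Then $\langle g_i,g_j'\rangle\approx\langle g_i,S_j\rangle$. Apply (13) once more, using $\langle S_i,S_j\rangle\approx0$ for $i\ne j$ and $\langle\theta,S_j\rangle\approx0$. We obtain

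$$
\langle g_i,g_i'\rangle\approx\|g_i\|^2,\qquad \langle g_i,g_j'\rangle\approx0\ \ (i\ne j),\qquad\langle\theta,g_j\rangle\approx0. \tag{14}
$$

Conditioning on $X$ shows that

$$
\langle\hat\theta-\theta,V\rangle=\langle\hat\theta-x^\star,V\rangle+\langle\Lambda^{-1}V,V\rangle\approx1 .
$$

At the final view, (13) lets us replace $V$ on the left by $-\theta+\sum_jg_j$. Cauchy–Schwarz and (14) then give a pathwise van Trees inequality:

$$
\|\hat\theta-\theta\|^2\Big(1+\sum_j\|g_j\|^2\Big)\ge1-o_P(1). \tag{15}
$$

### B.2 Decoupling the Hessian

Fix $i$ and a continuous function $h$. Let $H=h(M_i)-d^{-1}\operatorname{tr}h(M_i)\,I$. Below, $C$ denotes constants independent of $d$.

We use two standard facts about Haar measure on $SO(d)$ (Meckes, 2019; Otto and Villani, 2000). It satisfies a Poincaré inequality with constant $C/d$. Any law $\mu$ can be coupled to it with mean squared Frobenius distance at most $(C/d)\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar})$.

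**Lemma 9.** Suppose $I(O_i;\mathcal G)=O(d)$ and $(x,x')$ is conditionally independent of $O_i$ given $\mathcal G$. Suppose also that $\|x'\|\le1$, $\mathbb E\|x\|^2\le1$ and $\mathbb E[xx^\top\mid\mathcal G]\preceq\omega d\,I$. Then
$$\mathbb E|\langle x',Hx\rangle|\le C(\sqrt\omega+d^{-1/2}).$$

*Proof.* Given $\mathcal G$, couple $O_i$ to a Haar rotation $O'$, independently of $(x,x')$, so that $\mathbb E\|O_i-O'\|_F^2\le C$. Let $H'$ be $H$ with $O'$ in place of $O_i$. It has mean zero and is independent of $(x,x')$. The Poincaré inequality gives $\mathbb E\langle x',H'x\rangle^2\le C/d$. Conditional independence gives $\mathbb E\|(H-H')x\|^2\le\omega\,\mathbb E\|H-H'\|_F^2\le C\omega$. ∎

**Lemma 10.** If $F$ is a tight function of $(\theta,\Pi,\rho)$, then $\langle F,HV\rangle\approx0$.

*Proof.* Let $a=1/(1+nL)$ and let $\zeta'$ be a fresh standard Gaussian vector. Define

$$
\zeta=-\sqrt a\,V+(I-a\Lambda)^{1/2}\zeta',\qquad \theta_0=\theta-\sqrt a\,\zeta .
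$$

Given $X$, these vectors are jointly Gaussian, with $\zeta\sim N(0,I)$ and $\operatorname{Cov}(\theta_0,\zeta)=0$. So $\zeta$ is independent of $(X,\theta_0)$. Since $\theta=\theta_0+\sqrt a\,\zeta$, the law of $\theta_0$ given the rotations is $N(0,(1-a)I)$. Thus $\mathcal G=\sigma(\theta_0,\Pi)$ satisfies $I(O_i;\mathcal G)\le H(\Pi)=O(d)$.

First suppose that $F$ depends only on $(\theta,\Pi)$ and $\|F\|\le1$. Then $(\zeta,F)$ is conditionally independent of $O_i$ given $\mathcal G$. Lemma 9 with $\omega=1/d$ gives $\mathbb E|\langle F,H\zeta\rangle|\le Cd^{-1/2}$. The term involving $\zeta'$ obeys the same bound, because $\zeta'$ is independent of $(\theta,X)$. Hence $\mathbb E|\langle F,HV\rangle|\le Cd^{-1/2}$.

For general $F$, divide by $\max\{1,\|F\|\}$ and sum this bound over the short strings $\rho$. The total is $O(d^{-1/4})$. ∎

### B.3 The Slack Formula Holds for Every Protocol

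**Lemma 11.** In any view, put $u=-\theta+\sum_{j\ne i}g_j$, $\lambda=1+\sum_{j\ne i}\|g_j\|^2$ and $T=T_i(\lambda,u)$. Then, for every tight $F$ determined by the view,

$$
\langle F,T\rangle\approx\langle F,g_i\rangle,\qquad \|T\|^2\approx\Gamma_i(\lambda).
$$

*Proof.* First replace $\lambda$ by a deterministic number at least $1$, and write $r=r_{i,\lambda}$. Put $U=V-S_i$, $N=r(M_i)-I$ and

$$
T^+=S_i+NV=r(M_i)S_i+NU=T+N(U-u).
$$

Given the view, $NF$ and $NT$ depend only on $X_i$. Also $U-u=\sum_{j\ne i}(S_j-g_j)$. So (13) gives

$$
\langle F,T\rangle\approx\langle F,T^+\rangle,\qquad \|T^+\|^2\approx\|T\|^2+\|N(U-u)\|^2 .
$$

The normalized trace of $N$ tends to zero. Lemma 10 and (13) therefore give $\langle F,T^+\rangle\approx\langle F,S_i\rangle\approx\langle F,g_i\rangle$.

Unconditionally, $U$ is independent of $(M_i,S_i)$. Hence

$$
\|T^+\|^2\approx\int xr^2d\nu_i+\|U\|^2\int(r-1)^2d\nu_i .
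$$

Next apply Lemma 9 to the view, with $h=(r-1)^2$ and $x=x'=(U-u)/\max\{1,\|U-u\|\}$. By (12) we may take $\omega=n\eta$. This gives

$$
\|N(U-u)\|^2\approx\|U-u\|^2\int(r-1)^2d\nu_i .
$$

By (13), $\|U\|^2-\|U-u\|^2\approx\|u\|^2$. Subtracting,

$$
\|T\|^2\approx\int xr^2d\nu_i+\|u\|^2\int(r-1)^2d\nu_i .
$$

The map $\lambda\mapsto r_{i,\lambda}$ is continuous in the supremum norm. A finite net therefore extends both conclusions to the tight random $\lambda$ of the statement. For that value, (14) gives $\|u\|^2\approx\lambda$, and (7) completes the proof. ∎

### B.4 Counting Transcripts

Choose nested views $\mathcal F^0\subseteq\dots\subseteq\mathcal F^K$, starting from $\mathcal F^0=\sigma(\theta)$, as follows. Write $g_j^k$ for their conditional means.

- **$K$ rounds.** Take the view at the end of each round, and set $k'=k-1$.
- **Unlimited interaction.** Fix $\delta\in(0,1)$ and $K=\lceil1/(D\delta)\rceil$. Let $\mathcal F^k$ be the view after the first step at which some $\|g_j\|^2$ has risen by at least $\delta$ since $\mathcal F^{k-1}$. If there is no such step, take the final view. Set $k'=k$.

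In both cases, for each $(i,k)$ there is a view containing $\mathcal F^{k-1}$ with conditional means $g_i^k$ and $g_j^{k'}$ for $j\ne i$. In the first case, read client $i$'s message first within round $k$. This changes no signs, since those about client $j$ depend only on $\theta$, $X_j$ and the restrictions already placed on $X_j$.

Let $T_i^k$ be the vector of Lemma 11 for this view, and let $\hat\gamma_j^k=\|g_j^k\|^2$. That lemma and (14) give

$$
\begin{aligned}
\langle T_i^k-g_i^{k-1},\,g_i^k-g_i^{k-1}\rangle&\approx\|g_i^k-g_i^{k-1}\|^2\approx\hat\gamma_i^k-\hat\gamma_i^{k-1},\\
\|T_i^k-g_i^{k-1}\|^2&\approx\Gamma_i(\lambda_i(\hat\gamma^{k'}))-\hat\gamma_i^{k-1}.
\end{aligned} \tag{16}
$$

The array $\hat\gamma$ is tight. Along a subsequence, its law restricted to the success event converges to a nonzero measure. Fix a point $\gamma=(\gamma_i^k)$ in the support of this measure.

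By (16), $\gamma$ is nondecreasing in $k$. Moreover $\tau(\gamma^K)\ge1/D$. Indeed, either the final view has been reached and (15) applies, or $K$ increments of size at least $\delta$ have occurred. Put

$$
\Delta_i^k=\gamma_i^k-\gamma_i^{k-1},\qquad s_i^k=\Gamma_i(\lambda_i(\gamma^{k'}))-\gamma_i^{k-1}.
$$

Cauchy–Schwarz in (16) gives $\Delta_i^k\le s_i^k$, and so $\gamma_i^k\le L$.

**Lemma 12.** We have
$$R\ge\frac12\log\frac1D+\sum_{i,k}c(\Delta_i^k,s_i^k).$$
If client $i$ has rate $R_i$, then also $R_i\ge\sum_kc(\Delta_i^k,s_i^k)$.

*Proof.* Apply Gram–Schmidt to $\theta$ and to those increments $g_j^k-g_j^{k-1}$ for which $\Delta_j^k>0$, resolving degeneracies by a fixed rule. This gives an orthonormal family $e_0,e_j^k$ that is a function of $(\theta,\Pi,\rho)$. Define

$$
\tilde g_j^k=\sum_{l\le k}\sqrt{\Delta_j^l}\,e_j^l,\qquad
\tilde T_i^k=T_i\Big(\lambda_i(\gamma^{k'}),\,-e_0+\sum_{j\ne i}\tilde g_j^{k'}\Big).
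$$

By (14), these vectors are close to $g_j^k$ and $T_i^k$ when $\hat\gamma$ is close to $\gamma$, outside an event of vanishing probability. Fix $\varepsilon\in(0,1)$. By (16) and the choice of $\gamma$, the following hold together with probability bounded away from zero:

$$
\|\theta-\hat\theta\|^2\le D,\qquad\|\theta\|^2\ge1-\varepsilon, \tag{17}
$$

$$
\cos\big(\tilde T_i^k-\tilde g_i^{k-1},\,e_i^k\big)\ge(1-\varepsilon)\sqrt{\Delta_i^k/s_i^k}\quad\text{whenever }\Delta_i^k>0. \tag{18}
$$

We bound this probability by a union bound. Substitute fixed strings for $(\Pi,\rho)$, *without conditioning* on their being the true ones, and use an arbitrary orthonormal family where they are inconsistent. Then $\hat\theta$ is constant, and by (8) the event (17) has probability at most $(e^\varepsilon D)^{d/2}$.

Now condition on $\theta$. The orthonormal family is fixed, and the pairs $(M_i,S_i)$ are independent and rotationally invariant. In particular, the events (18) for different clients are independent.

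For client $i$, the law of $(\tilde T_i^k)_k$ is invariant under rotations that fix $e_0$ and all $e_j^l$ with $j\ne i$. We may therefore hold $(\tilde T_i^k)_k$ fixed and apply a uniformly random rotation of this kind to $(e_i^k)_k$. Given the earlier vectors of this frame, $\tilde T_i^k-\tilde g_i^{k-1}$ is fixed and $e_i^k$ is uniform on a sphere of dimension $d-O(1)$.

On a sphere of dimension $m$, the cap $\{\cos\ge t\}$ has measure at most $(1-t^2)^{m/2}$ for $t\ge0$. So (18) holds for client $i$ with probability at most

$$
\prod_{k:\ \Delta_i^k>0}\big(1-(1-\varepsilon)^2\Delta_i^k/s_i^k\big)^{d/2-O(1)}. \tag{19}
$$

Multiply these bounds and sum over the at most $e^{Rd+o(d)}$ pairs consisting of a transcript and a short string. The sum must stay bounded away from zero. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the first claim.

For the second claim, condition on $\theta$ and the other clients' data, which are independent of $(M_i,S_i)$. The transcript is then determined by client $i$'s bits. Sum (19) over the at most $e^{R_id+o(d)}$ choices of these bits and a short string. ∎

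### B.5 Completion of the Proof

For $K$ rounds, $s_i^k=s_i(\gamma^{k-1})$. Cut the sequence $\gamma^k$ where $\tau$ reaches $1/D$, which can only lower its cost. Lemma 12 gives $R\ge R_K(D)$.

For unlimited interaction, each step changes only one $g_j$. So for each $k$, at most one $\Delta_j^k$ exceeds $\delta$. Join the states $\gamma^k$ by segments and stop at $\tau=1/D$. This gives a schedule $\gamma^{(\delta)}$.

Let $C_{i,\varepsilon}$ be $C_i$ with denominator $(s_i)_++\varepsilon$. Let $L'$ be a common Lipschitz constant of the $\Gamma_i$ on $[1,\infty)$. We have

$$
c(\Delta_i^k,s_i^k)=\frac12\int_0^1\frac{\Delta_i^k\,dt}{s_i^k-t\Delta_i^k},\qquad
s_i^k-t\Delta_i^k\le s_i(\gamma^{k-1}+t\Delta^k)+L'\sum_{j\ne i}\Delta_j^k .
$$

Take $\delta$ small enough that $L'n\sqrt\delta\le\varepsilon$. If $\Delta_j^k\le\sqrt\delta$ for all $j\ne i$, then segment $k$ contributes at most $c(\Delta_i^k,s_i^k)$ to $C_{i,\varepsilon}$. Otherwise $\Delta_i^k\le\delta$, and there are at most $nL/\sqrt\delta$ such segments. Therefore

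$$
C_{i,\varepsilon}(\gamma^{(\delta)})\le\sum_kc(\Delta_i^k,s_i^k)+nL\sqrt\delta/\varepsilon .
$$

As $\delta\to0$, a subsequence of the schedules converges uniformly to a schedule $\gamma$, and the derivatives converge weak-$*$. Each $C_{i,\varepsilon}$ is continuous under this convergence. Apply Lemma 12, pass to the limit, and then let $\varepsilon\downarrow0$ by monotone convergence. We obtain

$$
R\ge\frac12\log\frac1D+\sum_iC_i(\gamma),\qquad R_i\ge C_i(\gamma).
$$

This proves (b) and the first half of (c). ∎

## Appendix C. The Optimal Schedule

### C.1 Proof of Proposition 6

**Convexity.** By (11), a schedule has finite cost exactly when all slacks are positive along it. These schedules form a convex set, since each $s_i$ is concave. Put $q_i(\tau,y)=\Gamma_i(\tau-y)-y$. Differentiating $\int_0^{\gamma_i(\tau)}dy/q_i(\tau,y)$ in $\tau$ gives

$$
2C_i(\gamma)=\int_0^{\gamma_i(1/D)}\frac{dy}{q_i(1/D,y)}+\int_1^{1/D}\!\!\int_0^{\gamma_i(\tau)}\frac{\Gamma_i'(\tau-y)}{q_i(\tau,y)^2}\,dy\,d\tau .
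$$

Both integrands are nondecreasing in $y$, so $C_i$ is convex. For equal $\nu_i$, averaging a schedule over permutations of the clients gives (5).

**The fixed point.** Extend $\phi_i^{-1}$ by zero on $[0,\phi_i(0+)]$, and put

$$
b_i(\tau)=\tau-\phi_i^{-1}(\tau),\qquad G(\tau)=1+\sum_ib_i(\tau)-\tau .
$$

Each $b_i$ is concave with values in $[0,L]$, and $s_i(\gamma)$ has the sign of $b_i(\tau(\gamma))-\gamma_i$. The function $G$ is concave, with $G(0)=1$ and $G(\infty)=-\infty$. It therefore has a unique zero $\tau_\star$. The state $\gamma_i^\star=b_i(\tau_\star)$ is the unique one with zero slacks. Since $b_i'(\tau_\star)=\beta_i$ and $G'(\tau_\star)<0$, we have $\beta<1$.

Positive slacks force $G(\tau)>0$, and hence $\tau<\tau_\star$. Conversely, concavity makes the slacks positive on the segment $[0,\gamma^\star)$. So $R_\infty(D)<\infty$ exactly when $D>D_\star$.

**The pooled error.** Run Algorithm 1 along this segment. The local optimality conditions give

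$$
\Lambda(\hat\theta-x^\star)=\sum_i(M_i+\lambda_iI)(\hat\theta-x_i).
$$

By (4), the right side becomes arbitrarily small as the state approaches $\gamma^\star$. Hence $\|x^\star-\theta\|^2\approx D_\star$. ∎

### C.2 Proof of Theorem 7

For any tight estimator, conditioning on the data gives $\|\hat\theta-\theta\|^2\approx D_\star+\|\hat\theta-x^\star\|^2$. By Theorem 4(c), it suffices to find the asymptotics of $\inf\sum_ip_iC_i$ over schedules ending at $\tau_1$, where $\tau_\star-\tau_1=\Theta(\varepsilon)$.

**Upper bound.** Choose $w_i>\beta_i$ with $\sum_iw_i=1$. Then

$$
s_i(\gamma^\star-tw)=t\,\frac{w_i-\beta_i}{1-\beta_i}+O(t^2).
$$

For a small fixed $t_0$, move straight from $0$ to $\gamma^\star-t_0w$. This has finite cost by concavity of the slacks. Then move straight toward $\gamma^\star$. The resulting costs are

$$
2C_i=\Big(1-\beta_i+\frac{\beta_i(1-\beta_i)}{w_i-\beta_i}\Big)\log\frac1\varepsilon+O(1).
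$$

Take $w_i-\beta_i$ proportional to $\sqrt{p_i\beta_i(1-\beta_i)}$, using positive approximations if some $\beta_i$ vanish. This gives the value in (6). Taking $w_i-\beta_i$ proportional to $1-\beta_i$ instead equalizes the update norms to first order, and gives the comparison in Remark 8.

**Lower bound.** Along a schedule of finite cost, put $z_i=b_i(\tau)-\gamma_i(\tau)>0$. By concavity,

$$
\sum_iz_i=G(\tau)\le(1-\beta)(\tau_\star-\tau),\qquad \gamma_i'\ge\beta_i-z_i' .
$$

Fix $\eta\in(0,1)$ and let $a_i=(1-\eta)(1-\beta_i)$. For $\tau$ above some fixed $\tau_0<\tau_\star$, concavity of $\phi_i$ gives

$$
s_i\le\phi_i'(\phi_i^{-1}(\tau))\,z_i\le z_i/a_i .
$$

Use (11) on $[1,\tau_0]$, and these inequalities on $[\tau_0,\tau_1]$:

$$
2C_i\ge\log\frac{a_is_i(0)}{z_i(\tau_0)}+a_i\log\frac{z_i(\tau_0)}{z_i(\tau_1)}+a_i\beta_i\int_{\tau_0}^{\tau_1}\frac{d\tau}{z_i}.
$$

Here $a_i\le1$, $z_i(\tau_0)\le L$ and $z_i(\tau_1)=O(\varepsilon)$. So the first two terms total at least $a_i\log(1/\varepsilon)-O(1)$, uniformly over schedules. For the last term, Cauchy–Schwarz gives

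$$
\sum_i\frac{p_ia_i\beta_i}{z_i}\ge\frac{\big(\sum_i\sqrt{p_ia_i\beta_i}\big)^2}{(1-\beta)(\tau_\star-\tau)} .
$$

Integrate, divide by $\log(1/\varepsilon)$, and let $\varepsilon\to0$ and then $\eta\to0$. This proves (6). ∎
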